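# How Many Rows Must Be Replicated to Undersmooth a Black-Box Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

Replicating observations can make a cross-validated learner undersmooth, which improves plug-in estimators of smooth functionals. We ask how many added rows this takes, and find that the answer is of order $\sqrt n$. Our procedure `Decoy` copies $O(\sqrt n)$ chosen observations once each. The resulting plug-in estimator is efficient for every smooth functional, without knowledge of the influence function or of the smoothness of the regression function. This holds for a class of learners containing regression splines, smoothing splines, Fourier series and Matérn kernel ridge regression.

For translation-invariant learners and bounded symmetric noise, we find two sharp constants $b_1<b_2$. Root-$n$ estimation becomes possible at $b_1\sqrt n$ added rows, and efficiency at $b_2\sqrt n$. In between, we determine the least possible first-order distortion. Looking at the data is essential: for the Fourier learner with Gaussian noise, efficient data-independent replication must add $(2+o(1))n$ rows under two-fold cross-validation, and is impossible with more folds.

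## 1 INTRODUCTION

We study the cost of undersmoothing a regression learner through its input alone. The data are $\mathcal D_{\sf train}=\{(X_i,Y_i)\}_{i\le n}$ with $Y_i=f^\star(X_i)+\varepsilon_i$, and the target is a smooth functional $\tau(f^\star)$. A learner `Alg` that tunes itself for prediction is generally too biased for the plug-in estimator $\tau(\widehat f)$ to converge at rate $n^{-1/2}$. The classical remedy is to smooth less (Goldstein and Messer, 1992; Newey, 1997), but a black box does not expose its tuning parameter.

Yu, Mukherjee, Banerjee and Ritov (2026) proposed to reach that parameter by replication. Their procedure `Rep` repeats a uniformly chosen proportion $\rho_n$ of the sample $\mathsf R_n$ times. Copies then occur in both training and validation folds, and cross-validation rewards a rougher fit. Their analysis of the Nadaraya–Watson estimator takes $\rho_n\mathsf R_n\to\infty$, so the added rows far outnumber the original ones. They suggest that an active choice of points might reduce this burden.

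This leads to a quantitative question. *Over all ways of choosing the copies, what is the smallest number of added rows that makes the plug-in estimator efficient?*

**Main contributions:** **(1)** We show that $O(\sqrt n)$ rows suffice for every penalized least-squares learner satisfying standard Jackson and Bernstein inequalities, with any fixed number of folds (Theorem 1). For functionals of order $\zeta$ in dimension $d$, we need smoothness $\beta>d+2\zeta$, and $\beta$ may be unknown. The efficiency statement of Yu et al., for their kernel learner, assumes a known $\beta>d+3\zeta$. **(2)** For translation-invariant learners we prove matching lower bounds, including the constants (Theorem 2). **(3)** We show that replication which ignores the data, including `Rep` with any parameters, cannot come close to this budget for the Fourier learner (Theorem 3).

**Organization.** Section 2 gives the setting and the procedure, Section 3 the results, and Section 4 their limits. Related work and all proofs are in the supplement.

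## 2 UNDERSMOOTHING VIA A DECOY

### 2.1 Functionals and Learners

Let $\Omega$ be $[0,1]^d$ or the $d$-dimensional torus. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P_X)$, and $\|\cdot\|_{j,q}$ for the norm of $\mathcal W^{j,q}(\Omega)$. Fix $\Lambda>1$ and integers $\zeta\ge0$ and $\beta>d+2\zeta$.

**Assumption 2.1 (data).** The $X_i$ are i.i.d. with density $p\in[1/\Lambda,\Lambda]$. The $\varepsilon_i$ are i.i.d., independent of the design, centered and sub-Gaussian, with variance $\sigma^2>0$. Also $f^\star\in\mathcal W^{\beta,2}$.

**Assumption 2.2 (SF).** The functional $\tau$ is *smooth*: for some $t\in L^2(P_X)$ and all $g\in\mathcal W^{\beta,2}$ with $\|g\|_{\zeta,\infty}$ small,
$$\tau(f^\star+g)=\tau(f^\star)+\langle t,g\rangle+O(\|g\|_{\zeta,2}^2).$$

We call the plug-in estimator *efficient* if
$$\sqrt n\big(\tau(\widehat f)-\tau(f^\star)\big)=n^{-1/2}\sum_{i\le n}t(X_i)\varepsilon_i+o_P(1).\tag{2.1}$$
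Its limit law is then $\mathcal N(0,\sigma^2\|t\|^2)$.

The learner has a complexity parameter $k$. It ranges over a fixed grid that starts at $1$ and has consecutive ratios in $[1+1/\Lambda,\Lambda]$, truncated at $n^{1-\eta}$ for some $\eta\in(0,1/2)$. For each $k$ there is a linear space $F_k\subseteq\mathcal W^{\beta,2}$ with a nonnegative quadratic form ${\rm pen}_k$, and $F_k$ is complete under $\|g\|_k^2=\|g\|^2+{\rm pen}_k(g)$. On a set of $N$ rows, the fit minimizes
$$\frac1N\sum_{\rm rows}(Y_i-g(X_i))^2+{\rm pen}_k(g),\qquad g\in F_k.$$

`Alg` assigns its input rows independently and uniformly to $V\ge2$ folds. It selects $\widehat k$ by minimizing the total squared validation error, and refits on all input rows to obtain $\widehat f$. We put $\theta=V/(V-1)$.

**Assumption 2.3 (JB).** Every $g\in F_k$ satisfies $\|g\|_{\beta,2}\le\Lambda k^{\beta/d}\|g\|_k$. For every $g\in\mathcal W^{\beta,2}$ there is $\bar g\in F_k$ with
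$$\|g-\bar g\|^2+{\rm pen}_k(\bar g)\le\Lambda k^{-2\beta/d}\|g\|_{\beta,2}^2,\qquad\|\bar g\|_{\beta,2}\le\Lambda\|g\|_{\beta,2}.$$

These are the usual inverse and direct inequalities of approximation theory. They hold for splines of degree at least $\beta$ on uniform knots and, on the torus, for trigonometric polynomials, with dimension of order $k$. They also hold for smoothing splines and kernel ridge regression with native space $\mathcal W^{m,2}$, $m\ge\beta$, and penalty level $k^{-2m/d}$.

### 2.2 The Procedure

A *replication scheme* is any rule, possibly randomized, that sees the data and chooses a multiset $J$ of indices. The learner receives $\mathcal D_{\sf train}$ together with one added row for each element of $J$. Put
$$\ell=e^{\sqrt{\log n}},\qquad k_*\asymp n^{d/(2d+4\zeta)}/\ell^2,\qquad h=k_*^{-1/d}.$$

> **Algorithm 1: `Decoy`**
>
> **Input:** intensity $w>0$, threshold $\gamma\ge0$, profile $\varphi\in C_c^\infty(\mathbb R^d)$ with $\int|\varphi|=1$.
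>
> 1. Draw $U$ uniformly from $[1/4,3/4]^d$ and set $\psi(x)=wk_*n^{-1/2}\varphi((x-U)/h)$.
> 2. Let $\bar Y$ be the mean response among the rows with $\psi(X_i)\ne0$.
> 3. For each $i$ with ${\rm sign}(\psi(X_i))(Y_i-\bar Y)>\gamma$, independently add one copy of row $i$ with probability $|\psi(X_i)|\wedge1$.
> 4. Run `Alg` on the augmented data to obtain $\widehat f$.
>
> **Output:** $\tau(\widehat f)$.

The copies shift the apparent regression function by a multiple of $\psi$. This small wiggle is the decoy. Fitting it saves about $n\|\psi\|^2\asymp w^2k_*$ in total validation loss, and costs about $k_*$ in variance. For large $w$ the learner therefore raises its complexity to the order of $k_*$, and it does so over the whole domain. The decoy has $L^1$ norm of order $w/\sqrt n$, and when $\int\varphi=0$ its positive and negative parts cancel in the linear term of $\tau$.

## 3 MAIN RESULTS

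### 3.1 Order $\sqrt n$ Rows Suffice

**Theorem 1.** *Under Assumptions 2.1–2.3, run `Decoy` with $\gamma=0$ and $\int\varphi=0$. There is $w_0$, depending only on $(\Lambda,\beta,d,\varphi)$ and the noise law, such that the following hold.*

1. *For every fixed $w\ge w_0$, (2.1) holds for every $f^\star\in\mathcal W^{\beta,2}$ and every smooth $\tau$.*
2. *For $w=\log n$, (2.1) holds whenever $t$ and $tp$ belong to $\mathcal W^{\alpha,2}$ for some $\alpha>0$.*

*In both cases $|J|\le2\Lambda w\sqrt n$ with probability tending to one. Both statements remain true if each copy is placed in the same fold as its original.*

The second version uses only $n$, $d$ and $\zeta$, and calls the black box once. The last sentence of the theorem shows that leakage between folds, which drives `Rep`, is not needed.

### 3.2 The Exact Budget

Now let the design be uniform on the torus. A *filter learner* has
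$${\rm pen}_k(g)=\sum_{m\in\mathbb Z^d}\Big(\frac1{s(m/k^{1/d})}-1\Big)|g_m|^2,$$
where the $g_m$ are Fourier coefficients and $F_k$ consists of the functions with finite penalty. The filter $s:\mathbb R^d\to[0,1]$ is even and almost everywhere continuous, with $s(u)\lesssim|u|^{-2\beta}$ and $1-s(u)\lesssim|u|^{2\beta}$. These two bounds imply (JB). The *Fourier learner* has $s=\mathbb 1_{[-1,1]^d}$, and periodic smoothing splines have $s(u)=(1+|u|^{2m})^{-1}$.

Suppose the noise is symmetric and $a=\operatorname{ess\,sup}|\varepsilon|<\infty$. Define
$$\Gamma(x)=\int(2s-s^2)(u)\cos(2\pi u\cdot x)\,du,\qquad\Gamma_0=\Gamma(0),\qquad\Gamma_-=-\inf\Gamma\in[0,\Gamma_0).$$
With $\kappa=\theta\sigma^2\int s^2$, set
$$b_1=\frac1a\sqrt{\frac\kappa{\Gamma_0}},\qquad b_2=\frac1a\sqrt{\frac{2\kappa}{\Gamma_0+\Gamma_-}},\qquad q(b)=a\sqrt{\frac{\Gamma_0+\Gamma_-}{\Gamma_0-\Gamma_-}\,(b_2^2-b^2)_+}.$$
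A scheme has *budget* $b$ if $|J|\le b\sqrt n$ with probability tending to one.

**Theorem 2.** *In this setting there are $f^\circ\in\mathcal W^{\beta,2}$ and a continuous function $t^\circ$ for which the following hold. Parts 1 and 2 concern $f^\star=f^\circ$, and apply even to schemes that know $f^\star$.*

1. *Every scheme with budget $b<b_1$ has $|\langle t^\circ,\widehat f-f^\circ\rangle|\ge n^{-\beta/(2\beta+d)-o(1)}$ with probability tending to one.*
2. *Suppose a scheme with budget $b$ has $\langle t^\circ,\widehat f-f^\circ\rangle=O_P(n^{-1/2})$ and $\|\widehat f-f^\circ\|^2=o_P(n^{-1/2})$. Then*
$$\Big|\sqrt n\int(\widehat f-f^\circ)-n^{-1/2}\sum_{i\le n}\varepsilon_i\Big|\ge q(b)-o_P(1).$$
*In particular, no scheme with budget $b<b_2$ is efficient for all smooth functionals.*
3. *Let $b>b_1$ and $q(b)<q<ab$, or let $b>b_2$ and $q=0$. With suitable inputs not depending on $f^\star$ or $\tau$, `Decoy` has budget $b$ and satisfies*
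$$\sqrt n\big(\tau(\widehat f)-\tau(f^\star)\big)=n^{-1/2}\sum_{i\le n}t(X_i)\varepsilon_i+q\,t(U)+o_P(1)$$
*for every $f^\star\in\mathcal W^{\beta,2}$ and every smooth $\tau$.*

There are thus three regimes. Below $b_1$, the plug-in estimator can be stuck at the nonparametric rate. Between $b_1$ and $b_2$, the parametric rate is attainable, but the copies leave a first-order trace of least size $q(b)$. Above $b_2$, the trace can be removed.

For the one-dimensional Fourier learner, $\Gamma(x)=\sin(2\pi x)/(\pi x)$. With two folds,
$$b_1=\sqrt2\,\sigma/a,\qquad b_2\approx1.813\,\sigma/a.$$

### 3.3 Replication That Ignores the Data

Call a scheme *blind* if row $i$ appears $M_i\ge1$ times in total, where the $M_i$ are deterministic up to a permutation independent of the data. There is no restriction on their size. `Rep` is blind for every deterministic choice of $(\rho_n,\mathsf R_n)$.

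**Theorem 3.** *Consider the Fourier learner with uniform design and Gaussian noise. If a blind scheme satisfies (2.1) for all $f^\star\in\mathcal W^{\beta,2}$ and all smooth $\tau$, then*
$$\frac1n\sum_{i\le n}\Big(M_i-2-\frac1{V-1}\Big)^2\to0.$$
*Hence no such scheme exists for $V\ge3$. For $V=2$, any such scheme triples all but $o(n)$ observations and adds $(2+o(1))n$ rows.*

The obstruction is arithmetic. Efficiency forces nearly equal multiplicities, cross-validation forces their mean towards $2+1/(V-1)$, and multiplicities are integers. For $V=2$ we claim only necessity.

## 4 CONCLUDING DISCUSSION

**Other learners:** The proofs use a quadratic objective and one global tuning parameter. They do not cover the Nadaraya–Watson estimator or neural networks. A spatially adaptive learner might fit the decoy without undersmoothing elsewhere.

**Finite samples:** The results are asymptotic, and we report no simulations. The factor $\ell$ serves to dominate logarithms and is not a practical recommendation.

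**Unbounded noise:** Theorem 1 allows unbounded noise, but the constants of Theorem 2 depend on the largest residual available for copying. The exact budget under Gaussian noise remains open.

# Supplementary Materials

## A Related Work

**Undersmoothing.** Replication as a device for undersmoothing is due to Yu et al. (2026). Efficiency at a suitable deterministic complexity is classical (Goldstein and Messer, 1992; Newey, 1997). Bickel and Ritov (2003) study the conflict between optimal function estimation and plug-in estimation of all linear functionals.

**Perturbing the data.** Data sharpening (Choi et al., 2000) and the biased bootstrap (Hall and Presnell, 1999) move or reweight observations to improve an estimator directly. The decoy acts through the tuning rule instead. Counting the examples needed to steer a learner is the viewpoint of machine teaching (Dasgupta et al., 2019).

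**Sensitivity of tuning rules.** Ties can drive a cross-validated density bandwidth to zero (Silverman, 1986; Żychaluk and Patil, 2008). Leung (2005) treats cross-validation with outliers, and Zhao and Wan (2023) treat poisoning of kernel regression. The operator $2S-S^2$ below, and the sign change behind Theorem 3, are familiar from minimal penalties (Birgé and Massart, 2007; Arlot and Bach, 2009). Working in the penalized inner product follows the spline literature, for example Shang and Cheng (2013).

## B Auxiliary Results

Write $f=f^\star$. Let $k_0=n^{d/(2\beta+d)}$, let $k_1$ be the first grid point above $k_0\ell$, and let $k_2=\sqrt n/\ell$. Then $k_*/k_1$ grows polynomially and $k_*\lesssim k_2/\ell$.

For quantities indexed by the grid points in a stated range, we use the following notation.

- $A=\tilde O(A')$ means $\max_k|A|/A'=O_P(\log^Cn)$ for some $C$.
- $A=\tilde o(A')$ means $\max_k|A|/A'=o_P(\log^{-C}n)$ for every $C$.

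Terms $o_P(\cdot)$ are likewise uniform in $k$. The grid has $O(\log n)$ points, so first or second moment bounds give $\tilde O$ bounds. Inequalities between random quantities hold with probability tending to one.

### B.1 The equivalent kernel

The Gagliardo–Nirenberg inequalities give, for $j\in\{0,\zeta\}$ and $N\ge1$,
$$\|g\|_{j,2}+N^{-1/2}\|g\|_{j,\infty}\le CN^{j/d}\big(\|g\|+N^{-\beta/d}\|g\|_{\beta,2}\big).\tag{B.1}$$
Taking $N=k$ and using (JB) shows that $\|g\|_\infty\le C\sqrt k\|g\|_k$ on $F_k$. Thus $F_k$ has a reproducing kernel $S_x$, with $\|S_x\|_k\le C\sqrt k$. We suppress its dependence on $k$.

Define $Sg=\int S_xg(x)\,dP_X(x)$, so that $\langle Sg,g'\rangle_k=\langle g,g'\rangle$ for $g'\in F_k$. Then $0\preceq S\preceq I$ on both $L^2$ and $F_k$, and
$$\|Sg\|_k\le\|g\|,\qquad{\rm pen}_k(g')=\langle g',(I-S)g'\rangle_k.$$
The objective $\|g-g'\|^2+{\rm pen}_k(g')$ exceeds its minimum by $\|g'-Sg\|_k^2$. Hence (JB) yields
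$$\|g-Sg\|^2+{\rm pen}_k(Sg)\le Ck^{-2\beta/d}\|g\|_{\beta,2}^2,\qquad\|Sg\|_{\beta,2}\le C\|g\|_{\beta,2}.\tag{B.2}$$

We have $\operatorname{tr}S^2\le\operatorname{tr}S\le Ck$. For large $k$, (B.2) gives $\|Sg\|\ge\|g\|/2$ on trigonometric polynomials of degree at most $ck^{1/d}$. Therefore $\operatorname{tr}S^2\asymp k$.

Let $r=f-Sf$. Applying (B.1) with $N=k$ and with $N=k_0$ gives
$$\|r\|\lesssim k^{-\beta/d},\qquad\|r\|_\infty\lesssim k^{1/2-\beta/d},\qquad\sqrt n\|r\|_\infty\lesssim\sqrt{nk_0}\,\|r\|+k_0.\tag{B.3}$$
In particular, $n\|r\|^2+\sqrt n\|r\|_\infty=\tilde o(k)$ for $k\ge k_1$.

### B.2 The original rows

Let $T$ be the set of original rows in one fold, outside one fold, or in the whole sample. On $F_k$, define
$$\Sigma_T=\frac1{|T|}\sum_{i\in T}S_{X_i}\otimes S_{X_i}+I-S,\qquad\xi_T=\sum_{i\in T}\varepsilon_iS_{X_i}.$$

**Lemma 4.** *Over the whole grid:*

*(a) $\|\Sigma_T-I\|_{\rm op}=\tilde O(\sqrt{k/n})$ and $\|\xi_T\|_k=\tilde O(\sqrt{nk})$.*

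*(b) $\max_{j\le n}|(A\xi_T)(X_j)|=\tilde O(\sqrt{nk})$ for $A\in\{I,S,\Sigma_T^{-1}\}$.*

*(c) $\|\xi_T\|^2=|T|\sigma^2\operatorname{tr}S^2+\tilde O(n\sqrt k)$. For disjoint $T,T'$, $\langle\xi_T,\xi_{T'}\rangle_k=\tilde O(n\sqrt k)$.*

*Proof.* We use the dimension-free form of Rudelson's inequality (Oliveira, 2010). If $Z_1,\dots,Z_N$ are i.i.d. with $\|Z_i\|\le M$ and $\|\mathbb EZ_i\otimes Z_i\|_{\rm op}\le1$, then
$$\mathbb P\Big(\Big\|N^{-1}\sum Z_i\otimes Z_i-\mathbb EZ_1\otimes Z_1\Big\|_{\rm op}>x\Big)\le(2N)^2e^{-cNx^2/(M^2(1+x))}.$$
Since $\mathbb ES_X\otimes S_X=S$, this gives the first part of (a). The second is a second moment bound.

For (b), write $(A\xi_T)(X_j)=\sum_{i\in T}\varepsilon_i(AS_{X_j})(X_i)$. By (a), the squared coefficients sum to at most $2n\|AS_{X_j}\|_k^2\lesssim nk$. Condition on the design and the folds, and use the sub-Gaussian tail bound with a union bound.

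For (c), the diagonal part of $\|\xi_T\|^2$ has the stated mean and variance $O(nk^2)$. The off-diagonal part and $\langle\xi_T,\xi_{T'}\rangle_k$ are centered, with variances $O(n^2\operatorname{tr}S^4)$ and $O(n^2\operatorname{tr}S^2)$. □

Part (b) lets us handle arbitrary schemes. If $g=\sum_jc_jS_{X_j}$ and $\sum_j|c_j|=\tilde O(\sqrt n)$, then, however the $c_j$ depend on the data,
$$|\langle\xi_T,g\rangle_k|+|\langle\xi_T,g\rangle|=\tilde O(n\sqrt k).\tag{B.4}$$

### B.3 The added rows

Consider any scheme with $B=|J|=\tilde O(\sqrt n)$. Put
$$Q=B\max_i|\varepsilon_i|,\qquad\mu=\sum_{j\in J}\varepsilon_j\delta_{X_j},\qquad\nu=\sum_{j\in J}\varepsilon_jS_{X_j}.$$
Take either a fold fit, with $\vartheta=\theta$, or the final fit, with $\vartheta=1$. It uses original rows $T$ and added rows $J'$, and $|T|=n/\vartheta+\tilde O(\sqrt n)$. Given the data and $J$, the fold labels of the added rows are independent. Second moments therefore give
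$$\vartheta|J'|=B+\tilde O(n^{1/4}),\qquad\Big\|\vartheta\sum_{J'}\varepsilon_jS_{X_j}-\nu\Big\|_k=\tilde O(n^{1/4}\sqrt k).\tag{B.5}$$
The same holds for the added rows inside one fold, with $V$ in place of $\vartheta$. This is our only use of the labels of added rows. It remains valid when $J$ has no repeats and each copy shares the label of its original.

For the fit $\widehat f_k$, write
$$y=\widehat f_k-Sf,\qquad e=\widehat f_k-f=y-r,\qquad\tilde\varepsilon_j=\varepsilon_j-e(X_j),\qquad\tilde\nu=\vartheta\sum_{J'}\tilde\varepsilon_jS_{X_j}.$$

**Lemma 5.** *(a) For all $k$, $\sum_{J'}|\tilde\varepsilon_j|=\tilde O(\sqrt n)$ and $\|y\|_k=\tilde O(\sqrt{k/n})$.*

*(b) For $k\ge k_1$, we have $\vartheta\sum_{J'}|\tilde\varepsilon_j|\le Q+\tilde o(\sqrt n)$, and*
$$\|ny-\vartheta\xi_T-\tilde\nu\|_k=\tilde o(\sqrt{nk}),\qquad n\|y\|^2=\vartheta\sigma^2\operatorname{tr}S^2+\|\tilde\nu\|^2/n+\tilde o(k).$$

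*(c) For $k_1\le k\le\sqrt n$,*
$$\max_{j\le n}|e(X_j)|\le CQk/n+\tilde o(1),\qquad\|\tilde\nu-\nu\|_k\le CBQk^{3/2}/n+\tilde o(\sqrt{nk}).$$

*(d) For the final fit, any fixed $t\in L^2$ and all $k$,*
$$n\langle t,e\rangle=-n\langle t,r\rangle+\sum_{i\le n}\varepsilon_i(St)(X_i)+\sum_J\tilde\varepsilon_j(St)(X_j)+\tilde O\big(k+\sqrt n\,k^{1/2-\beta/d}\big).$$

*Proof.* Let $z=\sum_T(r(X_i)S_{X_i}-Sr)$, so that $\|z\|_k=\tilde O(\sqrt{nk}\|r\|)$. Since $(I-S)\widehat f_k=Sr+(I-S)y$, the normal equations read
$$|T|\Sigma_Ty=\xi_T+z+\tilde\nu/\vartheta-|J'|(I-S)\widehat f_k.\tag{B.6}$$
The fit on $T$ alone is $f^0=Sf+\Sigma_T^{-1}(\xi_T+z)/|T|$. Put $\alpha_k=\sqrt{k/n}+k^{1/2-\beta/d}$. Lemma 4, (B.2) and (B.3) give
$$\max_{j\le n}|(f^0-f)(X_j)|+{\rm pen}_k(f^0)^{1/2}=\tilde O(\alpha_k).$$

Split the objective into a part for $T$ and a part for $J'$, with each row carrying one copy of the penalty. The function $f^0$ minimizes the first part, and $\widehat f_k$ minimizes the sum. So the second part is no larger at $\widehat f_k$ than at $f^0$:
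$$\sum_{J'}\tilde\varepsilon_j^2+|J'|{\rm pen}_k(\widehat f_k)\le|J'|\big(\max_i|\varepsilon_i|+\tilde O(\alpha_k)\big)^2.$$
Cauchy–Schwarz and (B.5) now give both bounds on $\sum|\tilde\varepsilon_j|$. Since $\|(I-S)g\|_k^2\le{\rm pen}_k(g)$, the last term of (B.6) has norm $\tilde O(\sqrt n)$. Inverting $\Sigma_T$ proves (a) and the expansion of $ny$. Squaring this expansion, with Lemma 4(c) and (B.4), completes (b).

For (c), subtract the equation for $f^0$ from (B.6). This gives
$$\|\widehat f_k-f^0\|_\infty\le Ck\big(Q+\tilde o(\sqrt n)\big)/n+\tilde O(\sqrt{k/n}),$$
and hence the first bound. The second follows from the first and (B.5).

For (d), use $\langle t,y\rangle=\langle St,y\rangle_k$ and pair (B.6) with $St$. The terms not displayed in (d) are at most $\|t\|$ times
$$\|z\|_k+B(\|r\|+\|y\|_k)+n\|\Sigma_T-I\|_{\rm op}\|y\|_k,$$
which has the stated order. □

### B.4 The cross-validation criterion

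Index the fold fits by $v$. Up to a term that does not depend on $k$, the criterion is
$$L(k)=\sum_v\ \sum_{\text{rows }i\text{ in fold }v}\big(e_v(X_i)^2-2\varepsilon_ie_v(X_i)\big).$$
Put $G_k=2\|\nu\|_k^2-\|\nu\|^2$.

**Proposition 6.** *(a) For all $k$, $L(k)\ge-\tilde O(k+k_0)$.*

*(b) For $k\ge k_1$,*
$$L(k)\ge\theta\sigma^2\operatorname{tr}S^2-\frac1{nV}\sum_v\big(2\langle\nu,\tilde\nu_v\rangle_k-\|\tilde\nu_v\|^2\big)-\tilde o(k).$$

*(c) For $k_1\le k\le k_2$, $L(k)=\theta\sigma^2\operatorname{tr}S^2-G_k/n+\tilde o(k)$. In particular, $L(k_1)=\tilde O(k_1)$.*

*Proof.* Fix a fold, with original rows $T'$ and added rows $J''$. Lemmas 4(a) and 5(a) give
$$\sum_{T'}y(X_i)^2=(n/V)\|y\|^2+\tilde o(k).$$
Second moments give
$$\sum_{T'}r(X_i)^2=|T'|\|r\|^2+\tilde O(\sqrt n\|r\|),\qquad\sum_{T'}\varepsilon_ir(X_i)=\tilde O(\sqrt n\|r\|).$$

For (a), use $e^2\ge r^2/2-y^2$ and $\langle\xi_{T'},y\rangle_k=\tilde O(k)$. The added rows contribute at least $-2Q\|e\|_\infty$. By (B.3), the whole fold contributes at least
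$$cn\|r\|^2-\tilde O\big(\sqrt{nk_0}\|r\|+k+k_0\big).$$
Completing the square proves (a).

For $k\ge k_1$, all terms involving $r$ on the original rows are $\tilde o(k)$. Also $\langle\xi_{T'},y\rangle_k=\tilde o(k)$, by Lemma 5(b), Lemma 4(c) and (B.4). The original rows thus contribute
$$V^{-1}\big(\theta\sigma^2\operatorname{tr}S^2+\|\tilde\nu\|^2/n\big)+\tilde o(k).$$
For the added rows, (B.4), (B.5) and $Q\|r\|_\infty=\tilde o(k)$ give
$$\sum_{J''}\varepsilon_je(X_j)=\langle\nu,\tilde\nu\rangle_k/(nV)+\tilde o(k).$$
The only remaining term is $\sum_{J''}e(X_j)^2\ge0$. This proves (b).

If also $k\le k_2$, then $\|e\|_\infty=\tilde O(k/\sqrt n)$, so the remaining term is $\tilde O(k^2/\sqrt n)=\tilde o(k)$. Lemma 5(c) allows us to replace $\tilde\nu$ by $\nu$, which proves (c). □

## C Proof of Theorem 1

We treat two cases together; the second is needed for Theorem 2.

- **(I)** $\gamma=0$, and $w$ is fixed or equals $\log n$.
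- **(II)** $w$ is fixed, the noise is bounded and symmetric, and $\gamma$ is not an atom of $|\varepsilon|$.

In both cases $c_\gamma:=\mathbb E[\varepsilon\mathbb 1\{\varepsilon>\gamma\}]=\mathbb E[-\varepsilon\mathbb 1\{-\varepsilon>\gamma\}]$. Define
$$H_k=nc_\gamma^2\big(2\|S\psi\|_k^2-\|S\psi\|^2\big)=nc_\gamma^2\big(\|\psi\|^2-\|\psi-S\psi\|^2\big).$$
We have $\|\psi\|_\infty\to0$, $\|\psi\|^2\asymp w^2k_*/n$ and $\int|\psi|\,dP_X\le\Lambda w/\sqrt n$. Consequently
$$n\|S\psi\|_k^2+H_k\le Cw^2\min(k,k_*).\tag{C.1}$$

**Proposition 7.** *In case (I) or (II), suppose that some grid point $k'\asymp k_*$ satisfies $H_{k'}\ge\theta\sigma^2\operatorname{tr}S^2+ck_*$ for a fixed $c>0$, all $U$ and all large $n$. Then*
$$\sqrt n\big(\tau(\widehat f)-\tau(f)\big)=n^{-1/2}\sum_{i\le n}t(X_i)\varepsilon_i+wc_\gamma(tp)(U)\int\varphi+o_P(1)$$
*for every smooth $\tau$. When $w=\log n$, we require $t,tp\in\mathcal W^{\alpha,2}$ for some $\alpha>0$.*

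*Proof.* **(1) The copies approximate $\psi$.** Draw the coin $Z_i\sim{\rm Bernoulli}(|\psi(X_i)|)$ for every row, and let
$$J^0=\{i:Z_i=1,\ {\rm sign}(\psi(X_i))\varepsilon_i>\gamma\}.$$
The function $f$ is Lipschitz because $\beta>1+d/2$, and $\bar Y$ averages of order $n/k_*$ responses. Hence $|Y_i-\bar Y-\varepsilon_i|\le\delta_n=n^{-c'}$ whenever $\psi(X_i)\ne0$, for some $c'>0$. So $J$ and $J^0$ differ only at indices with $Z_i=1$ and $||\varepsilon_i|-\gamma|\le\delta_n$.

Put $\omega_n=\mathbb E[|\varepsilon|\mathbb 1\{||\varepsilon|-\gamma|\le\delta_n\}]$. In case (I), $\omega_n\le\delta_n$, and in case (II), $\omega_n\to0$. The sum of $|\varepsilon_i|$ over $J\triangle J^0$ is $O_P(w\omega_n\sqrt n)$. Given $U$, the sum $\sum_{J^0}\varepsilon_iS_{X_i}$ has mean $nc_\gamma S\psi$ and total variance $O(kw\sqrt n)$. Therefore, uniformly in $k$,
$$\|\nu-nc_\gamma S\psi\|_k\le\sqrt{nk}\,\big(O_P(w\omega_n)+\tilde o(1)\big).\tag{C.2}$$

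**(2) The selected complexity.** By Proposition 6(c), (C.1) and (C.2),
$$L(k)=\theta\sigma^2\operatorname{tr}S^2-H_k+o_P(k),\qquad k_1\le k\le k_2.\tag{C.3}$$
For $k>k_2$, (C.1) shows that $\|\nu\|_k$ itself obeys the bound in (C.2). Moreover $\|\tilde\nu_v\|_k$ is $\tilde O(\sqrt{nk})$ in case (I) and $O_P(\sqrt{nk})$ in case (II). Proposition 6(b) then gives $L(k)\ge\theta\sigma^2\operatorname{tr}S^2-o_P(k)>0$. For $k<k_1$, Proposition 6(a) gives $L(k)\ge-o_P(k_*)$.

Since $L(k')\le-ck_*/2$, the minimizer lies in $[k_1,k_2]$. Equations (C.1) and (C.3) then force
$$k_*/(Cw^2)\le\widehat k\le Cw^2k_*.\tag{C.4}$$
This window contains $O(1)$ grid points for fixed $w$, and $O(\log\log n)$ for $w=\log n$. The remaining estimates are uniform over it.

**(3) The quadratic remainder.** By (B.1), (B.2), (JB) and Lemma 5(a),
$$\|e\|_{\zeta,2}^2=\tilde O(k^{1+2\zeta/d}/n)=\tilde o(n^{-1/2}),\qquad\|e\|_{\zeta,\infty}=\tilde O(k^{1+\zeta/d}/\sqrt n)=\tilde o(1).$$
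By (SF), it remains to expand $\langle t,e\rangle$.

**(4) The linear term.** Apply Lemma 5(d). Its remainder is $\tilde o(\sqrt n)$. So is $n\langle t,r\rangle$, because
$$k^{-\beta/d}=n^{-\beta/(2d+4\zeta)+o(1)}\quad\text{and}\quad\beta>d+2\zeta.$$
Also $\max_j|\tilde\varepsilon_j-\varepsilon_j|=\tilde o(1)$.

Averaging over $U$ gives $\mathbb E|\psi(x)|\le2^dw/\sqrt n$ for every $x$. Hence, for deterministic $g$,
$$\mathbb E\sum_iZ_i|g(X_i)|^j=n\,\mathbb E\langle|g|^j,|\psi|\rangle\lesssim w\sqrt n\,\|g\|^j,\qquad j=1,2.\tag{C.5}$$
Replace $J$ by $J^0$, and then replace the sum by its mean given $U$. By (C.5), at each $k$ in the window,
$$\sum_J\tilde\varepsilon_j(St)(X_j)=nc_\gamma\langle St,\psi\rangle+O_P(w\omega_n\sqrt n)+\tilde o(\sqrt n).$$
Replacing $St$ by $t$, here and in $\sum_i\varepsilon_i(St)(X_i)$, costs $O((1+w)\sqrt n\|t-St\|)$ in mean absolute value. Finally,
$$\sqrt n\langle t,\psi\rangle=w\int(tp)(U+hx)\varphi(x)\,dx.$$
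In mean absolute value, this differs from $w(tp)(U)\int\varphi$ by at most $Cw$ times the $L^1$ modulus of continuity of $tp$ at scale $Ch$.

This modulus tends to zero. So does $\|t-St\|$, by (B.2) and density. For fixed $w$, summing over the window finishes the proof. For $w=\log n$, the Sobolev assumption and interpolation make both quantities polynomially small, as is $\omega_n$, so the sum is again negligible. □

*Proof of Theorem 1.* We have $\|\psi\|_{\beta,2}\le Ck_*^{\beta/d}\|\psi\|$. By (B.2), there is a constant $A$, independent of $w$, such that $\|\psi-S\psi\|\le\|\psi\|/2$ at a grid point $k'\in[Ak_*,\Lambda Ak_*]$. There $H_{k'}\ge cw^2k_*$, whereas $\theta\sigma^2\operatorname{tr}S^2\le Ck_*$. Proposition 7 thus applies once $w\ge w_0$, and gives (2.1) because $\int\varphi=0$.

The number of copies is at most $\sum_iZ_i$. Given $U$, this is binomial with mean at most $\Lambda w\sqrt n$. The claim about shared folds follows from the remark after (B.5). □

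## D Proof of Theorem 2

For a filter learner, $S$ multiplies the $m$th Fourier coefficient by $s(m/k^{1/d})$. Thus
$$G_k=\iint\Gamma_k(x-x')\,d\mu(x)\,d\mu(x'),\qquad\Gamma_k(x)=\sum_m(2s-s^2)(m/k^{1/d})\cos(2\pi m\cdot x).$$
As $k\to\infty$,
$$\theta\sigma^2\operatorname{tr}S^2/k\to\kappa,\qquad\sup_{x\in[-1/2,1/2]^d}\big|\Gamma_k(x)/k-\Gamma(k^{1/d}x)\big|\to0.\tag{D.1}$$
The first limit is a dominated Riemann sum. For the second, replace $2s-s^2$ on each cube of side $k^{-1/d}$ centered at a lattice point by its value at the center. These step functions converge in $L^1$, so their Fourier transforms converge uniformly. Hence
$$k^{-1}\Gamma_k(x)\prod_i\frac{\sin\pi x_i}{\pi x_i}=\Gamma(k^{1/d}x)+o(1)$$
uniformly. The product is bounded below and tends to $1$ as $x\to0$, while $\Gamma$ vanishes at infinity. This proves (D.1).

**A hard pair.** Set
$$f^\circ(x)=\sum_{l\ge1}l^{-1}2^{-l\beta}\cos(2\pi2^lx_1),\qquad t^\circ(x)=\sum_{l\ge1}l^{-2}\cos(2\pi2^lx_1).$$
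Every frequency contributes nonnegatively to $\langle t^\circ,r\rangle$. Keeping one frequency of order $k^{1/d}$ at which $s\le1/2$ gives
$$\langle t^\circ,r\rangle\gtrsim k^{-\beta/d}/\log^3(2k).\tag{D.2}$$
Since $\|St^\circ\|_\infty\le C$, Lemma 5(a,d) gives $\langle t^\circ,e\rangle=-\langle t^\circ,r\rangle+\tilde O(n^{-1/2})$ for $k\le k_1\ell$. Thus
$$\min_{k\le k_1\ell}|\langle t^\circ,\widehat f_k-f^\circ\rangle|\ge n^{-\beta/(2\beta+d)-o(1)}.\tag{D.3}$$

**Part 1.** For $k\ge k_1$, both $\nu$ and $\tilde\nu_v$ are combinations of translates of $S_0$ whose absolute coefficients sum to at most $(ab+\tilde o(1))\sqrt n$. Apply Cauchy–Schwarz to the penalty, and use $2\langle\nu,\tilde\nu_v\rangle-\|\tilde\nu_v\|^2\le\|\nu\|^2$. This gives
$$\begin{aligned}2\langle\nu,\tilde\nu_v\rangle_k-\|\tilde\nu_v\|^2&\le2\,{\rm pen}_k(\nu)^{1/2}{\rm pen}_k(\tilde\nu_v)^{1/2}+\|\nu\|^2\\&\le n(ab+\tilde o(1))^2\big(2\,{\rm pen}_k(S_0)+\|S_0\|^2\big).\end{aligned}$$
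The last bracket equals $\Gamma_k(0)$. Proposition 6(b) yields
$$L(k)\ge k\big(\kappa-a^2b^2\Gamma_0-o_P(1)\big),\qquad k\ge k_1.$$
For $b<b_1$ the constant is positive. Since $L(k_1)=\tilde O(k_1)$, we get $\widehat k\le k_1\ell$, and (D.3) applies.

**Part 2.** The first hypothesis and (D.3) force $\widehat k>k_1\ell$. Lemma 5(b) gives $n\|e\|^2\ge ck$ for $k\ge k_1$. The second hypothesis therefore forces $\widehat k\le k_n$ for some deterministic $k_n=o(\sqrt n)$.

On $[k_1,k_n]$, Lemma 5(c) gives $\|\tilde\nu_v-\nu\|_k=o_P(\sqrt{nk})$. Hence $L(k)\ge\kappa k-G_k/n-o_P(k)$. Let $\mu_\pm$ be the masses of the positive and negative parts of $\mu$, so that $\mu_++\mu_-\le ab\sqrt n$. By (D.1),
$$\begin{aligned}G_k/k&\le\Gamma_0(\mu_+^2+\mu_-^2)+2\Gamma_-\mu_+\mu_-+o(n)\\&\le\tfrac12(\Gamma_0+\Gamma_-)a^2b^2n+\tfrac12(\Gamma_0-\Gamma_-)\mu(\Omega)^2+o(n).\end{aligned}$$
As $L(\widehat k)\le L(k_1)=o_P(\widehat k)$, we conclude that
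$$|\mu(\Omega)|/\sqrt n\ge q(b)-o_P(1).\tag{D.4}$$

Constants are unpenalized, so the residuals of the final fit sum to zero:
$$\sum_{i\le n}e(X_i)=\sum_{i\le n}\varepsilon_i+\mu(\Omega)-\sum_Je(X_j).$$
The last sum is $o_P(\sqrt n)$ by Lemma 5(c). With $\chi=\sum_{i\le n}(S_{X_i}-1)$, the left side equals
$$n\int e+\langle\chi,y\rangle_k+\tilde O(\sqrt n\|r\|).$$
Summing second moments over the geometric grid shows that $\|\chi\|_k$ and $\|\xi_T\|_k$ are $O_P(\sqrt{nk_n})$, uniformly on $[k_1,k_n]$. The same bound holds for $\|\tilde\nu\|_k$. Lemma 5(b) then gives $\langle\chi,y\rangle_k=O_P(k_n)=o_P(\sqrt n)$. Therefore
$$n\int e=\sum_{i\le n}\varepsilon_i+\mu(\Omega)+o_P(\sqrt n),$$
and (D.4) proves the inequality.

Efficiency for $g\mapsto\langle t^\circ,g\rangle$ and $g\mapsto\|g-f^\circ\|^2$ implies both hypotheses of Part 2. Efficiency for $g\mapsto\int g$ then requires $q(b)=0$, that is, $b\ge b_2$.

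**Part 3.** Take $k_*$ on the grid. Choose $b'<b$ close to $b$, and $\gamma<a$ close to $a$ and not an atom of $|\varepsilon|$. Put $w=b'/\mathbb P(\varepsilon>\gamma)$. Then $|J|=(b'+o_P(1))\sqrt n$, and $A:=wc_\gamma\in[\gamma b',ab']$ exceeds $q$.

Choose $x_0\ne0$ with $\Gamma(x_0)$ close to $-\Gamma_-$. Let $\varphi$ consist of a narrow positive bump at $0$ of mass $(1+q/A)/2$ and a narrow negative bump at $x_0$ of mass $(1-q/A)/2$. Then $wc_\gamma\int\varphi=q$. By (D.1),
$$H_{k_*}/k_*\to A^2\iint\Gamma(x-x')\varphi(x)\varphi(x')\,dx\,dx'.$$
Our choices bring this limit arbitrarily close to
$$\tfrac12(\Gamma_0+\Gamma_-)a^2b^2+\tfrac12(\Gamma_0-\Gamma_-)q^2,$$
which exceeds $\kappa$ under either hypothesis on $(b,q)$. Proposition 7 in case (II), with $k'=k_*$, completes the proof. □

## E Proof of Theorem 3

By exchangeability we may take the $M_i$ deterministic. Put
$$\bar M=n^{-1}\sum_iM_i,\qquad m_i=M_i/\bar M,\qquad D=n^{-1}\sum_im_i^2.$$
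Here $S$ is the orthogonal projection onto $F_k$, the spaces are nested, and $\|S_x\|^2=d_k:=\dim F_k\asymp k$.

**(1) The selected complexity is $o_P(\sqrt n)$.** Given the design, $\widehat f_k$ is a Gaussian vector in $F_k$. By the Gauss–Markov theorem, its covariance dominates that of unweighted least squares, and hence dominates $\sigma^2I/(2n)$ by Lemma 4(a). Anderson's inequality gives
$$\mathbb P\big(\|\widehat f_k-f\|^2\le\sigma^2d_k/(4n)\mid X_1,\dots,X_n\big)\le\mathbb P(\chi^2_{d_k}\le d_k/2)\le e^{-ck}.$$
Efficiency for $g\mapsto\|g-f\|^2$ and a union bound now give $\widehat k=o_P(\sqrt n)$. Choose $k_n=o(\sqrt n)$, with $k_n\ge k_1\ell$, such that $\widehat k\le k_n$ with probability tending to one under both $f=0$ and $f=f^\circ$.

**(2) The multiplicities are nearly equal.** Let $f=0$, and take the kernel at level $k_n$. The normal equation for constants gives
$$\sum_im_i\varepsilon_i=n\int\widehat f+\Big\langle\sum_im_i(S_{X_i}-1),\widehat f\Big\rangle.$$
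The last term is $O_P(\sqrt{nDk_n})\,o_P(n^{-1/4})=o_P(\sqrt{nD})$. Efficiency for $g\mapsto\int g$ therefore yields $\sum_i(m_i-1)\varepsilon_i=o_P(\sqrt{nD})$. This sum is Gaussian with variance $\sigma^2n(D-1)$. Hence $D\to1$, and so $\max_im_i^2=o(n)$.

**(3) The criterion.** Let $f=f^\circ$, and choose a grid point $k'$ with $k_n\ll k'\ll\sqrt n$. For one fold, let $W_i\sim{\rm Bin}(M_i,1/\theta)$ count the training copies of row $i$. Define the training and validation weights
$$m_i'=\theta W_i/\bar M,\qquad m_i''=V(M_i-W_i)/\bar M.$$
Both have mean $m_i$ and are at most $Vm_i$. Moreover,
$$\mathbb Em_i'^2=m_i^2+(\theta-1)m_i/\bar M,\qquad\mathbb Em_i'm_i''=m_i^2-m_i/\bar M.\tag{E.1}$$

For each of the weights $m,m',m''$, the weighted Gram operator on $F_{k'}$ has mean $I$ and total Hilbert–Schmidt variance $O(k'^2/n)$. By nesting, these operators are $I+o_P(1)$ simultaneously for all $k\le k'$.

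Let $\xi'=\sum_im_i'\varepsilon_iS_{X_i}$ and $\xi''=\sum_im_i''\varepsilon_iS_{X_i}$. Since $D$ is bounded, second moments give
$$\|\xi'\|+\|\xi''\|=\tilde O(\sqrt{nk}),\qquad\Big\|\sum_im_i'r(X_i)S_{X_i}\Big\|=\tilde O(\sqrt{nk}\|r\|),$$
$$\sum_im_i''r(X_i)^2=n\|r\|^2+\tilde O(\sqrt n\|r\|),\qquad\sum_im_i''\varepsilon_ir(X_i)=\tilde O(\sqrt n\|r\|).$$
The criterion $L(k)/\bar M$ is the average over folds of $\sum_im_i''(e(X_i)^2-2\varepsilon_ie(X_i))$. Using $e^2\ge r^2/2-y^2$ shows that this sum is at least $-\tilde O(k)$ for all $k\le k'$. For $k_1\le k\le k'$, it equals
$$n^{-1}\big(\|\xi'\|^2-2\langle\xi',\xi''\rangle\big)+o_P(1)\,n^{-1}\big(\|\xi'\|^2+\|\xi''\|^2\big)+\tilde o(k).$$

In each of these normalized quadratic forms, the off-diagonal part is centered with variance $O(k)$. The diagonal part is $d_k$ times an average that does not depend on $k$ and has variance $O(n^{-2}\sum_im_i^4)=o(1)$. By (E.1),
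$$L(k)/\bar M=\sigma^2\lambda_nd_k+o_P(k),\qquad\lambda_n=\frac{\theta+1}{\bar M}-D,\qquad k_1\le k\le k'.$$

**(4) The slope must vanish.** Suppose $\lambda_n\le-c<0$ along a subsequence. Then $L(k')<\min_{k\le k_n}L(k)$ with probability tending to one, contradicting step (1).

Suppose instead that $\lambda_n\ge c>0$ along a subsequence. Comparison with $k_1$, together with step (1), gives $\widehat k\le k_1\ell$. Let $\Sigma$ be the Gram operator with weights $m$, and let $g=St^\circ$. The final fit satisfies
$$\langle t^\circ,y\rangle=\frac1n\sum_im_i\big(\varepsilon_i+r(X_i)\big)g(X_i)+\langle(I-\Sigma)g,y\rangle.$$
The first term is centered and is $\tilde O(n^{-1/2})$. Both factors in the second have norm $\tilde O(\sqrt{k/n})$. Hence $\langle t^\circ,y\rangle=\tilde O(n^{-1/2})$ for $k\le k_1\ell$. By (D.2), the bias $\langle t^\circ,r\rangle$ is polynomially larger, contradicting efficiency.

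Thus $\lambda_n\to0$, so $\bar M\to\theta+1=2+1/(V-1)$. Finally,
$$n^{-1}\sum_i(M_i-\bar M)^2=\bar M^2(D-1)\to0.$$
This proves the stated limit. The remaining claims follow because the $M_i$ are integers. □
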